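# A NOTE ON THE WORST CASE OF THE BOOTSTRAP STANDARD ERROR FOR TRIMMED AVERAGES OF QUANTILES

Claude

*Autonomous unpublished manuscript*

Ghosh, Parr, Singh and Babu (1984) proved consistency of the bootstrap variance of the sample median under a smoothness condition and a moment condition, and pointed to an extension to trimmed $L$-statistics. We ask what remains when nothing is assumed about the population. Let $T_n$ be an average, with arbitrary nonnegative weights, of sample quantiles at levels in $[z,1-z]$, and let $s_n$ be its bootstrap standard error. If $t$ and $nz$ are large enough, the interval $T_n\pm t\{\log(1/z)\}^{1/2}s_n$ has any prescribed coverage below 1 for every population. As $z\to0$ with $nz\to\infty$, its worst coverage jumps from 0 to 1 at the explicit value $t=1.162\ldots$. Below this value the failure is exhibited by a fixed population with a smooth positive density and exponential tails, for which the bootstrap variance is too small by a constant factor. For the median, the largest one-sided error probability at $t\ge2$ standard errors tends to $1/(t^2-2)$.

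*AMS 2020 subject classifications.* Primary 62G09; secondary 62G15, 62G30.

*Key words and phrases.* Bootstrap, $L$-statistic, median, standard error, worst-case coverage.

## 1. Introduction and notation

Let $X_1,\dots,X_n$ be iid with an arbitrary distribution function $F$ and quantile function $Q(v)=\inf\{t\mid F(t)\ge v\}$. Let $Q_n$ and $Q_n^*$ be the quantile functions of the sample and of a resample of size $n$ drawn with replacement. We write $P_*$, $E_*$, $V_*$ and $\mathrm{Cov}_*$ for operations conditional on the sample. For $0<z\le\frac12$ and a probability measure $M$ on $[z,1-z]$, put

$$\theta=\int Q\,dM,\quad T_n=\int Q_n\,dM,\quad s_n^2=V_*\Big(\int Q_n^*\,dM\Big),\quad \ell=\log(1/z).$$

Quantiles, trimmed means and Winsorized means are of this form. For $z=\frac12$, $\theta$ is the median $\mu$ and $T_n$ is the sample median $m_n$.

For the median, Ghosh, Parr, Singh and Babu (1984) proved that $ns_n^2$ is strongly consistent if $F$ has a positive continuous density near $\mu$ and a finite moment of some positive order. They showed by an example that heavy tails can make it far too large, and they closed by indicating an extension to trimmed $L$-statistics. Babu (1986) weakened the tail condition, and Hall and Martin (1988) found the rate of convergence. For bootstrap theory of $L$-statistics see Shorack (1997), who obtains uniformity over suitable classes of populations, and Kaji (2019). The closest result to ours is that of Hahn and Liao (2021): when the bootstrap distribution is consistent, inference based on the bootstrap standard error errs only on the conservative side.

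These results concern situations in which the bootstrap approximates the sampling law. It does not do so at an irregular quantile (Knight, 1998), or for a trimmed mean with gaps at the trimming points (Stigler, 1973; Gribkova and Helmers, 2008). The percentile interval for a single quantile is essentially distribution-free, being a sign test interval (Efron, 1982; Wang, Yu and Zhang, 2024), but that argument does not involve $s_n$. For the untrimmed mean, no nontrivial distribution-free interval exists (Bahadur and Savage, 1956).

We ask how small $s_n$ can be compared with the error it is meant to measure. Define the worst coverage

$$\Pi_n(z,t)=\inf_{F,M}P(|T_n-\theta|\le ts_n)$$

and the constants

$$\beta=\frac2\pi\int_{1/2}^1\frac{\arcsin r}{r}\,dr=0.370\ldots,\qquad \kappa=(2\beta)^{-1/2}=1.162\ldots.$$

Theorem 1 shows that a multiplier of order $\sqrt\ell$ suffices once $nz$ is large, and that $\kappa\sqrt\ell$ is the exact threshold as $z\to0$, $nz\to\infty$. We begin with the lower bound. It shows that consistency for general weights is lost if the trimming fraction tends to zero, however slowly, even for smooth light-tailed $F$. Write $\lambda(u)=\log\{u/(1-u)\}$.

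**EXAMPLE.** Let $z=z_n\to0$ with $nz_n\to\infty$, and fix $\delta>0$. Let $M$ be uniform on those points $v_j=\lambda^{-1}(j\delta)$, $j\in\mathbb Z$, which lie in $[z,1-z]$. There is an $F$, depending on $\delta$ and the sequence $(z_n)$ but not on $n$, with a positive $C^\infty$ density and exponential tails, such that

$$\frac{T_n-\theta}{\sqrt\ell\,s_n}\to(2\beta_\delta)^{-1/2},\qquad \frac{s_n^2}{\operatorname{Var}T_n}\to\frac{\beta_\delta}{\beta'_\delta}<1\tag{1.1}$$

in probability. Here

$$\beta'_\delta=\frac\delta{2\pi}\sum_{j\in\mathbb Z}\arcsin e^{-|j|\delta/2},\qquad \beta_\delta=\beta'_\delta-\frac\delta{2\pi}\sum_{j\in\mathbb Z}\arcsin\big(\tfrac12e^{-|j|\delta/2}\big).$$

These Riemann sums tend to $\log2$ and $\beta$, respectively, as $\delta\to0$. The limits in (1.1) therefore approach $\kappa$ and $\beta/\log2=0.53\ldots$.

To verify this we need some notation, which is also used in Section 2. The letters $c,C$ denote positive constants that may change from line to line.

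Take $X_i=Q(U_i)$ with $U_i$ iid uniform. Let $G$ and $G^*$ be the empirical distribution functions of the $U_i$ and of the resampled $U_i^*$. For $x=(u,v)\in(0,1)^2$ define

$$d=d(u)=\sqrt{nu(1-u)},\qquad Z(u)=\frac{n\{u-G(u)\}}d,\qquad a=a(x)=\frac{n(u-v)}d,$$

$$I(x)=1\{G(u)<v\}=1\{Z(u)>a\},\qquad I^*(x)=1\{G^*(u)<v\}.$$

Let $\nu$ be the measure $dQ(u)\,dM(v)$. With $k=\lceil nv\rceil$ we have $Q_n(v)=Q(U_{(k)})$ and $I(x)=1\{u<U_{(k)}\}$. Hence

$$T_n-\theta=\int[I(x)-1\{u<v\}]\,d\nu,\qquad s_n^2=\iint\gamma_*\,d\nu\,d\nu,\tag{1.2}$$

where $\gamma_*(x,x')=\mathrm{Cov}_*(I^*(x),I^*(x'))$. Each $I^*(x)$ is a nondecreasing function of the conditionally independent $U_i^*$, so $\gamma_*\ge0$ (Esary, Proschan and Walkup, 1967). For disjoint sets $E_j$ of finite measure this gives

$$s_n^2\ge\sum_jV_*\Big(\int_{E_j}I^*\,d\nu\Big).\tag{1.3}$$

The correlation of $Z(u)$ and $Z(u')$ is

$$\rho=\rho(u,u')=\exp\{-|\lambda(u)-\lambda(u')|/2\},$$

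as in the Ornstein–Uhlenbeck time change of Anderson and Darling (1952). If $u\le u'$, $f$ depends only on $\{G(t):t\le u\}$ and $g$ only on $\{G(t):t\ge u'\}$, then

$$|\mathrm{Cov}(f,g)|\le\rho\,(\operatorname{Var}f\operatorname{Var}g)^{1/2}.\tag{1.4}$$

Indeed, the Markov property reduces this to functions of $G(u)$ and $G(u')$. The maximal correlation between the two coordinates of $n$ iid pairs equals that of one pair (Witsenhausen, 1975), and for the pair $1\{U_1\le u\}$, $1\{U_1\le u'\}$ it is $\rho$. The same argument for the resample gives $\gamma_*\le\frac14\rho(G(u),G(u'))$.

Call $B_j=\{u:j\le\lambda(u)<j+1\}$ the $j$th block. The process $Z(u)e^{\lambda(u)/2}$ is a martingale with variance $e^{\lambda(u)}$, so Doob's inequality gives

$$P\big(\sup\nolimits_{B_j}|Z|>y\big)\le e/y^2.\tag{1.5}$$

Let $\Omega$ be the event that $|G(u)-u|\le u(1-u)/4$ whenever $|\lambda(u)|\le\ell+2$. On $\Omega$, $|\lambda(G(u))-\lambda(u)|<1$ in this range. Since $d^2\ge ne^{-|\lambda(u)|}/4$, summing (1.5) over blocks yields

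$$P(\Omega^c)\le C/(nz).\tag{1.6}$$

Finally, let $P_r(a,a')$ be the probability that two centered jointly normal variables, with variances 2 and correlation $r$, exceed $a$ and $a'$ respectively. Put

$$\gamma(x,x')=P_\rho(a,a')-P_{\rho/2}(a,a'),\qquad \mathcal E(\omega)=\iint\gamma\,d\omega\,d\omega .$$

With $\phi_r$ the standard bivariate normal density, the identity of Plackett (1954) gives

$$0\le\gamma(x,x')=\int_{\rho/2}^\rho\phi_r(a/\sqrt2,a'/\sqrt2)\,dr\le\rho/4.\tag{1.7}$$

**LEMMA 1.** *Let $z\to0$ and $nz\to\infty$, and fix $A$. Let $\omega=\omega_n$ be nonrandom measures on $\{x:|\lambda(u)|\le\ell+1,\ 0\le a\le A\}$ such that $\omega\{u\in B_j\}$ is bounded in $j$ and $n$. Then*

$$\int I\,d\omega=\int\Phi(-a)\,d\omega+o_P(\ell),\qquad V_*\Big(\int I^*\,d\omega\Big)=\mathcal E(\omega)+o_P(\ell).$$

PROOF. The total mass is $O(\ell)$, and $d^2\ge cnz\to\infty$ on the support. By the Berry–Esseen theorem, $EI(x)=\Phi(-a)+o(1)$ uniformly. By (1.4), $\operatorname{Var}\int I\,d\omega=O(\ell)$. This proves the first assertion.

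For the second, note that $\gamma_*\le\rho$ on $\Omega$. On that event, pairs with $|\lambda(u)-\lambda(u')|>L$ contribute at most $C\ell e^{-L/2}$ to each of $\iint\gamma_*\,d\omega\,d\omega$ and $\mathcal E(\omega)$. It therefore suffices to treat the remaining pairs for fixed $L$.

Group these pairs by the block containing $u$. The integral of $\gamma_*$ over the $j$th group is bounded and depends only on $G(t)$ for $|\lambda(t)-j|\le L+1$. By (1.4), the sum of these integrals has variance $O(\ell)$.

It remains to show that $E\gamma_*=\gamma+o(1)$ uniformly over these pairs. With a second, conditionally independent resample,

$$E\gamma_*(x,x')=EI^*(x)I^*(x')-EI^*(x)I^{**}(x').$$

Here $I^*(x)=1\{Z(u)+Z^*(u)>a\}$ with $Z^*=n(G-G^*)/d$, and $I^{**}$ is expressed through $Z^{**}$ in the same way. Take any sequence of pairs along which $\rho,a,a'$ converge. At both $u$ and $u'$, the ratios $G(u)/u$ and $\{1-G(u)\}/(1-u)$ tend to 1 in probability, and all summands of $Z,Z^*,Z^{**}$ are at most $1/d$ in size. Apply Lindeberg's theorem to the sample, and conditionally to the resamples. The values of $Z,Z^*,Z^{**}$ at $(u,u')$ converge to three independent standard normal pairs, each with the limiting correlation $\rho$. The two expectations thus converge to $P_\rho(a,a')$ and $P_{\rho/2}(a,a')$. Compactness gives uniformity. ∎

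We now construct the population of the Example. Choose $0<\varepsilon_j<\min(\delta/2,4^{-|j|})$ so that $n\varepsilon_j\le4^{-|j|}$ for each of the finitely many $n$ with $\log(1/z_n)\le j^4$. Take a $C^\infty$ function $q$ with $q'>0$ and

$$q(j\delta)=j,\qquad q(j\delta+\varepsilon_j)=j+1-\varepsilon_j,$$

and set $Q=q\circ\lambda$. Since $\lambda(U_1)$ is logistic and $|q(s)-s/\delta|\le1$, $F$ has the stated regularity.

Fix $v=v_j\in[z,1-z]$ and put $k=\lceil nv\rceil$, $\Delta_j=\lambda(U_{(k)})-j\delta$ and $\Delta_j^*=\lambda(U^*_{(k)})-j\delta$. For large $n$,

$$E\Delta_j^2+E\Delta_j^{*2}\le C/d(v_j)^2.\tag{1.8}$$

To see this, put $\lambda_i=\log\{i/(n+1-i)\}$. The variable $\lambda(U_{(i)})$ is distributed as the logarithm of a ratio of independent gamma variables with shapes $i$ and $n+1-i$, so

$$E\{\lambda(U_{(i)})-\lambda_i\}^2\le C\{i^{-1}+(n+1-i)^{-1}\}.$$

If $i=\lceil ny\rceil$, the right side is at most $C/d(y)^2$, and $|\lambda_i-\lambda(y)|\le1/d(y)$. Thus $E\{\lambda(U_{(\lceil ny\rceil)})-\lambda(y)\}^2\le C/d(y)^2$ for all $y\in(0,1)$, which bounds $E\Delta_j^2$. Also, $U^*_{(k)}$ is distributed as $U_{(\lceil nY\rceil)}$, where $Y$ is an independent copy of $U_{(k)}$. Since $E\,d(Y)^{-2}=(k-1)^{-1}+(n-k)^{-1}$, conditioning on $Y$ completes the proof of (1.8).

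Write $Q_n(v_j)-Q(v_j)=I_j+r_j$, where $I_j=I(v_j,v_j)=1\{\Delta_j>0\}$. Considering separately $|\Delta_j|\ge\delta/2$ and $|\Delta_j|<\delta/2$, we find

$$|r_j|\le5|\Delta_j|/\delta+\varepsilon_j+\varepsilon_{j-1}+1\{0<\Delta_j<\varepsilon_j\}.$$

The same holds for the resample remainder $r_j^*$, with $\Delta_j^*$. In either case the last event requires some $\lambda(U_i)$ to fall in a given interval of length $\varepsilon_j$. Its probability is thus at most $n\varepsilon_j$, which is at most $4^{-|j|}$ if $|j|\ge\ell^{1/4}$. Also $\sum_j1/d(v_j)=O((nz)^{-1/2})$. By Minkowski's inequality, $\sum r_j$ and $\sum r_j^*$ have $L^2$ norm $O(\ell^{1/4})$.

Let $N\sim2\ell/\delta$ be the number of levels used. Lemma 1, with unit masses at the points $(v_j,v_j)$, and (1.7) now give

$$N(T_n-\theta)=N/2+o_P(\ell),\qquad N^2s_n^2=N\beta_\delta/\delta+o_P(\ell).$$

The bivariate central limit theorem gives $\mathrm{Cov}(I_i,I_j)=(2\pi)^{-1}\arcsin e^{-|i-j|\delta/2}+o(1)$, uniformly for bounded $|i-j|$. Together with (1.4), this shows that $N^2\operatorname{Var}T_n=N\beta'_\delta/\delta+o(\ell)$, and (1.1) follows.

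The next section shows that no choice of population and nonnegative weights can produce a constant larger than $\kappa$.

## 2. The main result

Three lemmas precede the theorem. The difficulty is that $\nu$ may be very large where $I(x)$ is rarely nonzero, so the mean of $s_n^2$ need not reflect its typical size. Lemmas 2 and 3 deal with this, and Lemma 4 identifies the constant.

Let

$$D=\{(u,v):z\le v\le1-z,\ 0\le\lambda(u)-\lambda(v)\le1\}.$$

Put $D_j=D\cap\{u\in B_j\}$ and $D_J=\bigcup_{j\in J}D_j$. Then $\nu(D)<\infty$, and at most $8\ell$ of the $D_j$ are nonempty. On $\Omega$, $I(x)=0$ whenever $v\in[z,1-z]$ and $\lambda(u)>\lambda(v)+1$. Hence, by (1.2),

$$T_n-\theta\le\int_DI\,d\nu\quad\text{on }\Omega.\tag{2.1}$$

On $D$ we have $d^2\ge cnz$, $v\ge u/e$, $1-v\le e(1-u)$ and $0\le a/d\le e-1$. Write $b_i(p)=\binom nip^i(1-p)^{n-i}$ and $k=\lceil nv\rceil$. For $H\ge1$ define

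$$\psi(x)=d\,b_k(G(u)),\qquad \chi(x)=d\,b_k(u)e^{-Ha}.$$

Note that $\chi$ is nonrandom. No constant in this section depends on $F$, $M$, $n$ or $z$.

**LEMMA 2.** *Let $K\ge8H$ and $A>0$. Each of the following holds for all $x\in D$, once $nz$ exceeds a bound depending only on the constants appearing in it.*

(i) *On $\Omega$, $\psi\ge c(K)$ if $|Z(u)-a|\le K$.*

(ii) *$\chi\ge c(A,H)$ if $a\le A$.*

(iii) *$\psi\ge e^{-4H^2}\chi$ if $|Z(u)|\le H$.*

(iv) *$P(Z(u)>a+K)\le16\chi/K$.*

PROOF. In (i) and (ii), the relevant binomial law has standard deviation comparable to $d$, and $k$ lies within a bounded multiple of $d$ from its mean. Both follow from Stirling's formula.

For (iii), let $y=-Z(u)$ and suppose $d\ge2H$. Since $\log(1+t)\ge t-t^2$ for $|t|\le\frac12$,

$$\begin{aligned}\log\frac{b_k(G(u))}{b_k(u)}&=k\log\Big(1+\frac{y(1-u)}d\Big)+(n-k)\log\Big(1-\frac{yu}d\Big)\\&\ge\frac{y(k-nu)}d-y^2\,\frac{k(1-u)^2+(n-k)u^2}{d^2}\ \ge\ -H(a+1)-3H^2.\end{aligned}$$

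The last step uses $k\le2nu$ and $n-k\le en(1-u)$.

For (iv), suppose $d\ge2K$, and put $y=a+K/2\le2d$ and $i_0=\lfloor nu-yd\rfloor\le k-1$. The probability vanishes if $i_0<0$, so assume $i_0\ge0$. For $1\le i\le i_0$,

$$\frac{b_i(u)}{b_{i-1}(u)}=1+\frac{(n+1)u-i}{i(1-u)}\ge1+\frac yd\ge e^{y/(2d)}.$$

Since $k-1<nu$, we also have $b_{i_0}(u)\le b_{k-1}(u)\le2b_k(u)$. The event in (iv) is $\{nG(u)<nv-Kd\}$, and it implies $i_0-nG(u)\ge Kd/4$. Its probability is therefore at most

$$\frac{2b_k(u)e^{-Ky/8}}{1-e^{-y/(2d)}}\le\frac{8d}{y}\,b_k(u)e^{-Ky/8}\le\frac{16}K\chi.\qquad∎$$

**LEMMA 3.** *For each $\varepsilon\in(0,1)$ there are constants $H$ and $C_\varepsilon$ with the following property. If $nz\ge C_\varepsilon$, then on a subevent of $\Omega$ of probability at least $1-\varepsilon$,*

$$\int_D\chi\,d\nu\le C_\varepsilon\sqrt\ell\,s_n\tag{2.2}$$

*and, simultaneously for all finite sets $J$ of integers,*

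$$\int_{D_J}I\,d\nu\le\big(C_\varepsilon|J|^{1/2}+\varepsilon\sqrt\ell\,\big)s_n.\tag{2.3}$$

PROOF. Work on $\Omega$. Put $p=G(u)$ and $R(u)=n\{p-G^*(u)\}/d(p)$, so that $V_*R(u)=1$. De Moivre's identity $\sum_{i\ge k}(i-np)b_i(p)=k(1-p)b_k(p)$ gives, for $x\in D$,

$$\mathrm{Cov}_*(I^*(x),R(u))=k(1-p)b_k(p)/d(p)\ge c\,\psi(x).$$

Let $u_j=\lambda^{-1}(j)$. Regression between multinomial counts is linear, so

$$E_*\{R(u_j)\mid G^*(u)\}=\rho(G(u),G(u_j))\,R(u).$$

For $x\in D_j$ the coefficient is at least $e^{-3/2}$. Consequently

$$\Big\{V_*\Big(\int_{D_j}I^*\,d\nu\Big)\Big\}^{1/2}\ge\mathrm{Cov}_*\Big(\int_{D_j}I^*\,d\nu,\ R(u_j)\Big)\ge c\int_{D_j}\psi\,d\nu.$$

By (1.3) and the Cauchy–Schwarz inequality,

$$\int_{D_J}\psi\,d\nu\le C|J|^{1/2}s_n\quad\text{for every }J.\tag{2.4}$$

Take $H^2=6/\varepsilon$ and put $S=\int_D\chi\,d\nu$. Since $P(|Z(u)|>H)\le H^{-2}$, Markov's inequality shows that $\int_D\chi\,1\{|Z|>H\}\,d\nu\le S/2$, except with probability at most $\varepsilon/3$. Lemma 2(iii) and (2.4) then give

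$$S\le2e^{4H^2}\int_D\psi\,d\nu\le C(H)\sqrt\ell\,s_n,$$

which is (2.2).

For (2.3), split the set where $I=1$ into the zones $Z>a+K$ and $a<Z\le a+K$. By Lemma 2(iv), the first zone has $\nu$-measure at most $48S/(K\varepsilon)$ within $D$, except with probability at most $\varepsilon/3$. Choose $K\ge8H$ so large that $48C(H)/(K\varepsilon)\le\varepsilon$. This measure is then at most $\varepsilon\sqrt\ell\,s_n$. By Lemma 2(i) and (2.4), the second zone has measure at most $C(K)|J|^{1/2}s_n$ within $D_J$. Finally, (1.6) gives $P(\Omega^c)\le\varepsilon/3$ for large $nz$. ∎

**LEMMA 4.** *For measures $\omega$ as in Lemma 1,*

$$\int\Phi(-a)\,d\omega\le\kappa\{\ell\,\mathcal E(\omega)\}^{1/2}+o(\ell).$$

PROOF. The kernel $\gamma$ is positive semidefinite. Indeed, let $\xi,\xi'$ be independent centered stationary Gaussian processes with covariance $e^{-|t|/2}$. Then $\gamma$ is the expected conditional covariance, given $\xi$, of the variables $1\{\xi_{\lambda(u)}+\xi'_{\lambda(u)}>a(x)\}$. We apply the Cauchy–Schwarz inequality for $\gamma$ to $\omega$ and to a continuous version of the measure in the Example.

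Let $x_t=(\lambda^{-1}(t),\lambda^{-1}(t))$, so that $a(x_t)=0$. For $0<r<1$, the set $\{t:r<e^{-|t|/2}<2r\}$ has length $4w(r)$, where $w(r)=\min\{\log2,\log(1/r)\}$. By (1.7) and Fubini's theorem,

$$h(a):=\int_{-\infty}^\infty\gamma(x,x_t)\,dt=\frac2\pi\int_0^1\frac{w(r)}{\sqrt{1-r^2}}\exp\Big\{-\frac{a^2}{4(1-r^2)}\Big\}dr.$$

Integration by parts gives

$$h(0)=\beta,\qquad\frac2\pi\int_0^1\frac{w(r)\,dr}{(1-r^2)^{3/2}}=\frac2\pi\int_{1/2}^1\frac{dr}{\sqrt{1-r^2}}=\frac23.$$

Moreover $\beta\ge\frac13$, because $r^{-1}\arcsin r\ge\pi/3$ for $r\ge\frac12$. Jensen's inequality now yields

$$h(a)\ge\beta e^{-a^2/(6\beta)}\ge\beta e^{-a^2/2}\ge2\beta\,\Phi(-a),\qquad a\ge0.\tag{2.5}$$

Let $\tau$ be the image under $t\mapsto x_t$ of Lebesgue measure on $|t|\le\ell+1+\sqrt\ell$. Then $\mathcal E(\tau)\le2\beta(\ell+1+\sqrt\ell)$. By (1.7), $\int\gamma(x,\cdot)\,d\tau\ge h(a)-e^{-\sqrt\ell/2}$ on the support of $\omega$. Hence

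$$2\beta\int\Phi(-a)\,d\omega\le\iint\gamma\,d\omega\,d\tau+o(\ell)\le\{\mathcal E(\omega)\mathcal E(\tau)\}^{1/2}+o(\ell).$$

Since $\mathcal E(\omega)=O(\ell)$, the lemma follows. ∎

**THEOREM 1.** (a) *For each $\alpha\in(0,1)$ there is a constant $C_\alpha$ such that, for all $n$ and $z\le\frac12$ with $nz\ge C_\alpha$,*

$$\Pi_n\big(z,\ C_\alpha\sqrt{\log(1/z)}\,\big)\ge1-\alpha.$$

(b) *If $z_n\to0$ and $nz_n\to\infty$, then*

$$\lim_{n\to\infty}\Pi_n\big(z_n,\ t\sqrt{\log(1/z_n)}\,\big)=\begin{cases}0,&t<\kappa,\\1,&t>\kappa.\end{cases}$$

PROOF. The case $t<\kappa$ follows from the Example with $\delta$ small.

For the other assertions it suffices to bound $T_n-\theta$ from above. To see this, replace $X_i$ by $-X_i$, and $M$ by its image under $v\mapsto1-v+\eta$, where $0<\eta<z/2$. The new weights lie in $[z/2,1-z/2]$. By left continuity of quantile functions, the new $(T_n,\theta,s_n)$ tends to $(-T_n,-\theta,s_n)$ as $\eta\downarrow0$. By Fatou's lemma, the worst lower tail probability at $z$ is at most the worst upper tail probability at $z/2$. Passing from $z$ to $z/2$ changes only the constant in (a), and changes $\ell$ by a factor $1+o(1)$ in (b).

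Part (a) now follows from (2.1) and (2.3), with $\varepsilon=\alpha/2$ and $J=\{j:D_j\ne\emptyset\}$.

For (b), take arbitrary sequences of populations and weights. Fix $\varepsilon\in(0,1)$, and define $\eta$ by $C_\varepsilon\sqrt{2\eta}=\varepsilon$. We shall discard two small sets of blocks. The first is

$$J_1=\{j:D_j\ne\emptyset,\ \sup\nolimits_{B_j}Z>A\}.$$

By (1.5), $E|J_1|\le8e\ell/A^2$. Fix $A=A(\varepsilon)$ so that $P(|J_1|>\eta\ell)\le\varepsilon$. Next put $W=\nu(D\cap\{a\le A\})$ and

$$J_2=\{j:\nu(D_j\cap\{a\le A\})>W/(\eta\ell)\}.$$

This set is nonrandom, and $|J_2|\le\eta\ell$.

Let $\omega$ be the restriction of $\nu$ to $(D\setminus D_{J_2})\cap\{a\le A\}$. Any point of $D$ with $a>A$ and $I(x)=1$ lies in $D_{J_1}$. Thus (2.1) and (2.3), with $J=J_1\cup J_2$, show that

$$T_n-\theta\le\int I\,d\omega+2\varepsilon\sqrt\ell\,s_n\tag{2.6}$$

on an event of probability at least $1-2\varepsilon$, on which (2.2) also holds.

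If $W=0$, the integral in (2.6) vanishes. Otherwise, multiply the observations by a constant so that $W=\eta\ell$; this does not affect coverage. Then $\omega$ has mass at most 1 in each block. Lemmas 1 and 4 and (1.3) give

$$\int I\,d\omega\le\kappa\{\ell\,\mathcal E(\omega)\}^{1/2}+o_P(\ell)\le\kappa\sqrt\ell\,s_n+o_P(\ell).$$

On the event in (2.6), Lemma 2(ii) and (2.2) give $\eta\ell=W\le C(\varepsilon)\sqrt\ell\,s_n$. The last remainder is therefore $o_P(1)\sqrt\ell\,s_n$ there. In either case,

$$\limsup_nP\{T_n-\theta>(\kappa+3\varepsilon)\sqrt\ell\,s_n\}\le2\varepsilon.$$

As $\varepsilon$ and the sequences were arbitrary, the theorem is proved. ∎

## 3. Some remarks

For the median, the worst one-sided error can be evaluated exactly.

**THEOREM 2.** *Let $s_n$ be the bootstrap standard error of $m_n$. For every $t\ge2$,*

$$\lim_{n\to\infty}\sup_FP(m_n-\mu>ts_n)=\frac1{t^2-2},\qquad\limsup_{n\to\infty}\sup_FP(|m_n-\mu|>ts_n)\le\frac2{t^2-2}.$$

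PROOF. Let $k=\lceil n/2\rceil$, $p_n=P_*(U^*_{(k)}\le\frac12)$ and $q_n=P_*(U^*_{(k)}\ge U_{(k)})$. Neither probability involves $F$. By the normal approximation to the binomial, $q_n\to\frac12$ and $p_n=\Phi(-Z(\frac12))+o_P(1)$, so $p_n$ is asymptotically uniform.

Suppose $m_n>\mu$, and let $\bar m$ be the conditional mean of the resample median. By the Cauchy–Schwarz inequality,

$$s_n^2\ge p_n(\bar m-\mu)_+^2+q_n(m_n-\bar m)_+^2\ge\frac{p_nq_n}{p_n+q_n}(m_n-\mu)^2.$$

Thus $m_n-\mu>ts_n$ forces $p_nq_n/(p_n+q_n)<t^{-2}$, and the probability of this event tends to $1/(t^2-2)$. The lower tail is handled in the same way, using $1-p_n$ and $P_*(U^*_{(k)}\le U_{(k)})$. This proves both upper bounds.

Conversely, fix $0<p<1/(t^2-2)$. Define $b>0$ by $\Phi(-b)=p$, and put $g=1/(1+2p)$. Let $F$ have mass $\frac12$ at 0, mass $b/(2\sqrt n)$ at $g$, and the rest at 1. Then $\mu=0$, and $m_n=1$ exactly when $Z(\frac12)>b+o_P(1)$. Also $s_n^2=\zeta(Z(\frac12))+o_P(1)$, where

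$$\zeta(y)=g^2\Phi(-y)\Phi(y)+2g(1-g)\Phi(-y)\Phi(y-b)+(1-g)^2\Phi(b-y)\Phi(y-b).$$

The three products are log-concave and symmetric about $0$, $b/2$ and $b$, so $\zeta$ is nonincreasing on $[b,\infty)$. The value $\zeta(b)$ is the variance of masses $p,\frac12-p,\frac12$ at $0,g,1$, namely $p/(1+2p)<t^{-2}$. Hence $\liminf P(m_n-\mu>ts_n)\ge p$. ∎

Thus $m_n\pm6.5s_n$ has asymptotic coverage at least 95% uniformly over all populations, and no multiplier below $\sqrt{22}=4.69\ldots$ has this property. The worst asymptotic coverage of $m_n\pm2s_n$ is at most one half.

The worst cases above are unchanged if $F$ is required to have a positive $C^\infty$ density and all moments. Given $Q$, clip $Q\circ\lambda$ at $\pm1/\eta$, convolve it with a smooth density supported in $(0,\eta)$, and add the linear function $s\mapsto\eta s$. The resulting populations have the required regularity. Their quantile functions converge to $Q$ everywhere, and locally boundedly, as $\eta\downarrow0$. Fatou's lemma then applies for each fixed $n$.

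The coverage guarantees of Theorem 1 do not rely on the inflation of $s_n$ by extreme observations. They also hold for the Winsorized bootstrap proposed by Ghosh et al., provided the Winsorizing fraction is at most $z/10$. Winsorizing merely restricts $u$, in the variance formula (1.2), to lie between two order statistics. On $\Omega$, for large $nz$, this range contains the $u$-values of $D$, also in the reflected problem, and (1.3) was used only for subsets of $D$.

The jackknife has no such guarantee, even for the median. Give mass $2n^{-2}$ to 0 and divide the rest equally between $\pm1$. With probability tending to 1, $|m_n-\mu|=1$ while the jackknife standard error is 0. For the same populations, the rescaled $m$ out of $n$ bootstrap variance is at most $m/n$. If $m=o(n)$, the coverage of the corresponding interval tends to 0 for every fixed multiplier.

Finally, neither restriction in Theorem 1(a) can be dropped. Suppose $F$ has masses $z$ and $1-z$ at 0 and 1, and $M$ is the unit mass at $z$. Then $T_n-\theta=1$ and $s_n=0$ with probability $(1-z)^n\ge4^{-nz}$, so $nz$ must be large. For signed weights, take $n$ odd, $F$ uniform on $\{0,1\}$, and $\theta=Q(\frac12+\frac1{2n})-Q(\frac12)=1$. Then $T_n=s_n=0$ for every sample.
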